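# The Price of Small Noise in Derivative-Free Convex Optimization with an Active Subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the noisy evaluations needed to minimize a convex function on $\mathbb R^P$ that varies only in an unknown subspace of dimension at most $j$. We assume at most quadratic growth, unconstrained evaluations, and i.i.d. mean-zero noise of variance at most $\sigma^2$. No smoothness is assumed. Let $\nu$ be the ratio of $\sigma$ to the requested accuracy, which is absolute for additive noise and relative for multiplicative noise (where $f\ge0$). We give an algorithm that uses
$$\tilde O\big(j^2+\sqrt\nu\,j^{5/2}+\nu^2j^3\big)$$
evaluations, whatever $P$ is. For multiplicative noise with $\sigma\le1$, large $j$ and high accuracy, we prove the lower bound $\tilde\Omega(j^2+\sigma^2j^3)$. In that setting, the worst-case cost of reaching the value $2f^*+\epsilon$ is therefore determined up to logarithms when $\sigma\le1/j$ and when $\sigma\ge j^{-1/3}$. In between, a gap of at most $j^{1/4}$ remains. We count only evaluations; the algorithm's internal computation is not polynomial.

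## 1. Introduction

This paper asks what noise costs in Derivative-Free Optimization (DFO) when it is small compared with the requested accuracy. This is the regime of STARS [2] and of its active subspace variants ASTARS and FAASTARS, due to Hall and Carey [1]. With $j$ active variables and additive noise of size $\sigma$, their guarantee applies to accuracies $\epsilon\gtrsim\sigma j$.

With exact values, convex minimization in $j$ variables takes about $j^2$ evaluations at high accuracy. General methods designed for large noise use nearly $j^3$ evaluations or more. We show that the quadratic count survives down to the accuracy $\epsilon\approx\sigma j$, and we bound how the count grows as the noise increases further.

### 1.1. DFO under noise

An evaluation at $\lambda\in\mathbb R^P$ returns $f(\lambda)+\xi$ (additive noise) or $f(\lambda)(1+\xi)$ (multiplicative noise). We assume:

(i.) $f$ is convex and has a minimizer $\lambda^*$ within distance $R$ of a given point $\lambda^{(0)}$. We write $f^*=f(\lambda^*)$.

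(ii.) $f(\lambda)-f^*\le F(1+|\lambda-\lambda^*|^2/R^2)$ for all $\lambda$.

(iii.) $f(\lambda)$ depends only on the projection of $\lambda$ onto an unknown subspace $\mathcal A$ of dimension at most $j$. The case $j=P$ is allowed.

(iv.) The draws $\xi$ are i.i.d., with mean zero and variance at most $\sigma^2$. For multiplicative noise, $f\ge0$.

Assumption (ii.) holds with $F=L_1R^2$ if $\nabla f$ is $L_1$-Lipschitz, and with $F=L_0R$ if $f$ is $L_0$-Lipschitz. The algorithm knows $R,F,j,\sigma$, but not $\mathcal A$ or the law of $\xi$. It must return $\hat\lambda$ with
$$f(\hat\lambda)\le(1+\eta)f^*+\epsilon,\qquad 0<\epsilon\le F.\tag{1}$$
For additive noise we take $\eta=0$ and set $\nu=\sigma/\epsilon$. For multiplicative noise we take $0<\eta\le1$ and set $\nu=\sigma/\eta$. Tildes hide fixed powers of $\mathcal L=\log(2jF/\epsilon)$.

### 1.2. Earlier methods

Given $\mathcal A$, ASTARS takes $O(jL_1R^2/\epsilon)$ steps for smooth $f$ when $\nu\lesssim1/j$ [1]. This count is polynomial in the accuracy and in $L_1$.

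The methods of Protasov [3] and of Lee, Sidford and Vempala [4] use $\tilde O(j^2)$ evaluations in dimension $j$. They are analyzed for exact or much more accurate values. The quadratic count is optimal at high accuracy, by Kerger [5] for deterministic algorithms and by Zhang, Zhang, Qi and Lin [6] for randomized ones.

For large additive noise, online Newton methods [7, 8] have bounds that are at least cubic in the dimension. Obozov, Dvinskikh and Gasnikov [9] obtain $\tilde O(j^{2+1/\sqrt2}G^2/\epsilon^2)$ on a convex body, where $G$ bounds the observations themselves and not only the noise. Rajaraman and Han [10] prove a lower bound with dimension exponent $5/2$. None of these upper bounds approaches $j^2$ as the noise decreases.

<center>∗ ∗ ∗</center>

Section 2 presents our algorithm, Perturbed Weights Search (PWS). Section 3 states the results, and Section 4 compares them with earlier bounds. The proofs are in the Technical Report.

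## 2. Methods

### 2.1. Reductions and constants

A random embedding, as in [11], and a median of means reduce the problem to the following one (see Section T.1).

- The dimension is $j$, and a minimizer lies in the ball of radius $1/2$.
- $f(z)-f^*\le F'(1+|z|^2)$, where $F'=Cj^2F$.
- An evaluation returns $f_\xi(z)$, which is $f(z)+\xi$ or $(1+\xi)f(z)$ with i.i.d. $\xi$, and
$$|f_\xi-f|\le\nu(\epsilon+\eta f),\qquad \tfrac1{100j}\le\nu\le\tfrac1{100}.\tag{2}$$

Let $K$ be the least odd integer above $C_0\mathcal L$, for a large absolute constant $C_0$. Put
$$D=Kj,\qquad\rho=K^2\sqrt j,\qquad\beta=K^2\nu,\qquad\alpha=\frac{K^{-40}}{j+\sqrt\nu\,j^{3/2}+\nu^2j^2}.$$
From now on, $G,X,X',Y$ denote independent standard Gaussian vectors in $\mathbb R^j$.

### 2.2. Weights on candidate minimizers

The candidates are the points of the grid $r\mathbb Z^j$ in the unit ball, where $r=\epsilon/(20jF')$. Each candidate $z$ carries a penalty $L(z)\in\mathbb R\cup\{\infty\}$, initially zero. It is *live* while $L(z)<\infty$. Define
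$$\Phi(L)=\min_{A,B,\bar z}\Big\{\mathbb E\log\sum_z e^{\langle G,Az\rangle+\frac12|B(z-\bar z)|^2-L(z)}-\log|\det A|-\log|\det B|\Big\},\tag{3}$$
where $A$ and $B$ range over invertible matrices.

At a minimizer, let $p_G$ be the probability vector proportional to the summands, and let $\pi=\mathbb E\,p_G$. We describe candidates by the local coordinates $x=\rho B(z-\bar z)$, and put
$$\Theta=\mathbb E\operatorname{Cov}_{p_G}(x),\qquad|g|_\Theta^2=g^\top\Theta g.$$

The quadratic term in (3) keeps every live candidate within a logarithmic factor of the typical distance from $\bar z$. The Gaussian term creates a second scale: $\pi$ has covariance $\rho^2I$, while $\Theta$ can be much smaller. Gradients with small $\Theta$-norm make noisy penalties cheap, and gradients with large $\Theta$-norm make cutting planes cheap. PWS uses both.

Gaussian-perturbed potentials come from online learning [13]. Minimizing over $A$ is an analogue of the minimal mean width position [14]. Mean width was used to measure progress in [15].

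### 2.3. The local model

Let $\ell$ be one evaluation at $\bar z$, and let $\Delta=\epsilon+\eta\ell$. Writing $w=(\rho B)^{-1}x$, define
$$h_\xi(x)=\inf\Big\{\tau\ge1:\ f_\xi(\bar z+w/\tau)\le\ell+\Delta-\frac{3\Delta}{2\tau}\Big\}.$$
This is a form of Renegar's radial transformation [12]. Lemma 1 shows how to evaluate $\mathbb E_\xi h_\xi$ without bias.

We divide $\mathbb E_\xi h_\xi$ by the average of $K$ such evaluations at standard Gaussian points, and call the result $h$. We write $\hat h(x)$ for a fresh unbiased evaluation of $h(x)$, and we put $h_s(x)=\mathbb E\,h(x+sY)$.

### 2.4. Perturbed Weights Search (PWS)

**Algorithm 1: PWS.** Repeat at most $12000D/\alpha$ times, within a budget of $K^Cj/\alpha$ evaluations:

1. Solve (3). Halt if there is no minimizer or if $\Phi>300D$.
2. Form $\ell$ and $h$.
3. Toss a fair coin, and run Algorithm 2 or Algorithm 3 accordingly.
4. Set $L(z)=\infty$ wherever $L(z)>D$.

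Output the center $\bar z$ with the smallest observed $\ell$.

The penalty step uses a quadratic test built from Gaussian moments, as in [7, 8]. Our estimator of this test treats each eigenvalue scale of $\Theta$ separately.

Put $t_k=2^{-k}\rho^2$ and $J=\lceil\log_2\rho^2\rceil$. For $k<J$, let $Q_k$ project onto the eigenvectors of $\Theta$ with eigenvalues in $(t_{k+1},t_k]$. Let $Q_J$ project onto those with eigenvalues at most $t_J$. Put $\Pi_k=Q_0+\dots+Q_k$ and $N_k=Q_k+2(I-\Pi_k)$.

**Algorithm 2: penalty step.**

1. Draw $X,X'$. For $0\le k\le J$, put $d_k=\hat h(X)-\hat h(\Pi_kX'+(I-\Pi_k)X)$.
2. Form $\hat T(x)=\sum_kd_k\psi_k(x)$, where
$$\psi_k(x)=\langle Q_kX,x\rangle+\frac{\langle Q_kX,x\rangle\langle N_kX,x\rangle-|Q_kx|^2}{\rho^2}-\big(|Q_kX|^2-\operatorname{tr}Q_k\big).$$
3. Clip $\hat T$ to $[-K^7j,K^7j]$, and add $q=\alpha(\hat T+\frac1{10})$ to $L$.

The cut step differentiates where $h$ is nearly affine, as in [4]. Its smoothing radius starts at order $\sqrt\nu$, like that of STARS, and shrinks when a test detects curvature.

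Let $s_i=2^{-i}\sqrt\nu/K$ for $0\le i\le i_*=\lceil\log_2\nu^{-1/2}\rceil$. The *test* at $(x,s)$ draws $K$ independent copies of
$$\hat h(x+KsY)+\hat h(x-KsY)-2\hat h(x),$$
and it passes if all of them are at most $\beta$.

**Algorithm 3: cut step.**

1. Draw $i$ uniformly from $\{0,\dots,i_*\}$, and draw $x\sim N(0,I)$. If $i>0$ and the test passes at $(x,s_{i-1})$, abort.
2. While $i<i_*$ and the test fails at $(x,s_i)$, add $(s_i^2-s_{i+1}^2)^{1/2}Y$ to $x$ and increase $i$ by one. Then put $s=s_i$.
3. Draw an integer $l$ uniformly from $[0,\log_2(100\nu j^2)]$. Abort with probability $1-2^{-l}$. Put $n=K4^i2^l$ and $\theta=\theta_l=K^9\sqrt\nu\,j\,2^{-l/2}$.
4. Draw $v\sim N(0,\Theta)$ and put $e=v/|v|$. With $Y'=Y-2\langle Y,e\rangle e$, let $Z$ be the average of $n$ independent copies of
$$|v|\,\big(\hat h(x+sY)-\hat h(x+sY')\big)\langle Y,e\rangle/(2s).$$
If $|Z|<2\theta$, abort.
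5. Start from $\hat g=0$. In each of $K$ rounds, add to $\hat g$ the average of $n'=K^8(j+n)$ independent copies of
$$\Big(\frac{\hat h(x+sY)-\hat h(x)}s-\langle\hat g,Y\rangle\Big)Y.$$
6. Set $L=\infty$ at every candidate $x'$ with $\langle\hat g,x'\rangle>\theta/K^3$.

## 3. Results

**Theorem 1 (upper bound).** *Under (i.)–(iv.), in either noise model, PWS achieves (1) with probability at least $2/3$ using*
$$\tilde O\big(j^2+\sqrt\nu\,j^{5/2}+\nu^2j^3\big)$$
*evaluations. The bound does not depend on $P$.*

**Theorem 2 (lower bounds).** *There are absolute constants $c,j_0>0$ such that the following holds for $P\ge j\ge j_0$ and $\epsilon\le cFj^{-8}$. Suppose a randomized algorithm makes at most $T$ evaluations and achieves (1) with probability at least $2/3$ whenever (i.)–(iv.) hold.*

*(a) For multiplicative noise with $0<\sigma\le1$, we have $T\ge c\,\sigma^2j^3\log(F/\epsilon)$. This holds already for quadratics with $f^*=0$ and one known noise law with $|\xi|\le\sigma$.*

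*(b) In either noise model, $T=\tilde\Omega(j^2)$.*

Part (b) is a short consequence of [6]. Comparing the three terms of Theorem 1 with Theorem 2 gives the following.

**Corollary 3.** *Let $P\ge j\ge j_0$ and $\epsilon\le cFj^{-8}$. For multiplicative noise and $\eta=1$, the worst-case number of evaluations under (i.)–(iv.) is*
$$\tilde\Theta(j^2)\ \text{ if }\sigma\le1/j,\qquad\tilde\Theta(\sigma^2j^3)\ \text{ if }j^{-1/3}\le\sigma\le1.$$
*For $1/j<\sigma<j^{-1/3}$, the two bounds differ by a factor $\tilde O(j^{1/4})$. For additive noise, the number is $\tilde\Theta(j^2)$ whenever $\epsilon\ge\sigma j$.*

**Remark:** The condition $\epsilon\ge\sigma j$ is, up to a constant, the noise condition of ASTARS. Under it, Theorem 1 replaces $jL_1R^2/\epsilon$ by $\tilde O(j^2)$ and needs neither smoothness nor an estimate of $\mathcal A$. The ASTARS count remains the smaller one when $L_1R^2/\epsilon<j$.

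## 4. Conclusion and Discussion

Table 1 places the results among the earlier bounds.

| Method | Setting | Evaluations, up to logarithms |
|---|---|---|
| ASTARS [1] | smooth, additive, $\nu\lesssim1/j$ | $jL_1R^2/\epsilon$ |
| Cutting planes [3, 4] | exact or nearly exact values | $j^2$ |
| Online Newton [7, 8] | additive | at least cubic in $j$ |
| Two-scale method [9] | observations of size $G$ | $j^{2+1/\sqrt2}G^2/\epsilon^2$ |
| PWS (Theorem 1) | additive or multiplicative | $j^2+\sqrt\nu\,j^{5/2}+\nu^2j^3$ |
| Lower bound (Theorem 2) | multiplicative, $\sigma\le1$, high accuracy | $j^2+\sigma^2j^3$ |

*Table 1. Evaluation counts with $j$ active variables.*

Four limitations remain.

- We do not know whether the middle term is necessary.
- For additive noise, we do not claim that the term $\nu^2j^3$ is optimal. The bound of [9] is better when the noise is comparable to the range of $f$.
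- The active subspace must be exact.
- PWS stores exponentially many weights and has large logarithmic factors. Reaching the same counts in polynomial time is open.

---

# Technical Report

Section T.1 justifies the reductions and the local model. Section T.2 proves Theorem 1, and Section T.3 proves Theorem 2.

## T.1. Preliminaries

The constants $c,C$ are absolute, and $C_0$ is chosen last. A quantity is *negligible* if it is at most $(Kj)^Ce^{-cK}$. Something holds *typically* if it fails with negligible probability. All sample sizes and thresholds of PWS, and their reciprocals, are polynomial in $Kj$. Negligible quantities are therefore smaller than every error we need to control. Each of the indices $k,i,l$ takes at most $K$ values.

Besides Gaussian concentration and the Gaussian Poincaré inequality, we use two standard facts.

- **(H)** Suppose $n$ i.i.d. variables are typically bounded by $b$, and that $n$, $1/b$ and their second moment are polynomial in $Kj$. Then their average is typically within $Kb/\sqrt n$ of its mean. This is Hoeffding's inequality after truncation.
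- **(B)** If a symmetric convex set has Gaussian measure at least $3/4$, its dilation by $K$ has measure at least $1-3^{-K/2}$. This is Borell's lemma.

**Dimension.** Enlarge $\mathcal A$ to dimension $j$. Let $E$ be a $P\times j$ standard Gaussian matrix. Its projection onto $\mathcal A$ is a $j\times j$ Gaussian matrix, whose singular values lie in $[c/\sqrt j,C\sqrt j]$ with probability at least $0.99$. On this event, $z\mapsto f(\lambda^{(0)}+C\sqrt jR\,Ez)$ has the minimizer and growth required in Section 2.1.

**Noise.** Put $\nu'=\min\{1,\max\{\nu,1/j\}\}/100$. Replace each evaluation by the median of $K$ means of $O(1+\nu^2)$ evaluations. The result is again $f+\xi$ or $(1+\xi)f$ with i.i.d. $\xi$. By Chebyshev's inequality it typically satisfies (2) with $\nu'$. We may therefore truncate $\xi$ so that (2) always holds. The new $\xi$ need not have mean zero.

The cost factor is $O(K(1+\nu^2))$, so Theorem 1 for $\nu'$ implies Theorem 1 for $\nu$. We now write $\nu$ for $\nu'$.

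**Targets.** Let $z_0$ be the grid point nearest to the minimizer. Call the $2j$ candidates $z_0\pm re_i$ the *targets*. Convexity and the growth bound give $f\le f^*+\epsilon$ at each target. We write $x^*$ for a target in local coordinates.

Call an iteration *final* if $f_\xi(z)>\ell-\Delta/2$ for some target $z$ and some possible $\xi$. In that case, (2) gives
$$\ell\le(1+1.02\eta)f^*+3.04\epsilon.$$
The output of PWS then has $f\le(1+2\eta)f^*+4\epsilon$. After rescaling $\eta$ and $\epsilon$ by constants, it suffices to show that a final iteration occurs.

**PWS Lemma 1 (local model):** *In an iteration that is not final, the following typically hold.*

*(a) $h$ is convex and nonnegative, $M:=\mathbb E\,h(X)\in[\frac12,2]$, and $h(x^*)\le\frac34M$.*

*(b) $h(x+sy)\le h(x)+s\,h(y)$ for all $x,y$ and $s\ge0$. Every tangent plane $\langle g,\cdot\rangle+b$ of $h$ has $0\le b\le2$ and $|g|\le6$.*

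*(c) With $O(K+\log(1+|x|))$ evaluations of $f$, we can produce $\hat h(x)$ with mean $h(x)$ and error at most $C\nu h(x)$.*

*Proof:* We first work without the normalization. By (2), $|f_\xi(\bar z)-\ell|\le3\nu\Delta$. Hence the closed convex set
$$\{(x,t):\ t\le1,\ f_\xi(\bar z+(\rho B)^{-1}x)\le\ell+\Delta-\tfrac32\Delta t\}$$
contains a neighborhood of the origin and the ray through $(0,-1)$. Its gauge $N$ is sublinear and nonnegative, with $N(0,-1)=0$ and $h_\xi(x)=N(x,1)$. So $h_\xi$ is convex, and
$$h_\xi(x+sy)\le N(x,1)+sN(y,0)\le h_\xi(x)+s\,h_\xi(y).$$
Also $h_\xi(0)\ge4/3$, and $h_\xi(x^*)=1$ because the iteration is not final. These properties survive averaging over $\xi$, and $h(0)\le M$ by Jensen's inequality.

Taking $y=x$ shows that the tangent plane at $x$ has $b\ge0$. Clearly $b\le h(0)$. Hence $h\ge\langle g,\cdot\rangle_+$, which gives $|g|\le\sqrt{2\pi}M$.

For (c), put
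$$H_\xi(\tau)=\tau\big(f_\xi(\bar z+w/\tau)-\ell-\Delta\big)+\tfrac32\Delta.$$
This function is convex in $\tau$, and its slope at infinity is at most $-\Delta/2$. So all its slopes are at most $-\Delta/2$. If $H_\xi(\tau)\le0$, then (2) gives $H_{\xi'}(\tau)\le6\nu\tau\Delta$ for every $\xi'$. Therefore $h_{\xi'}\le(1+12\nu)h_\xi$.

One evaluation at $\bar z+w/\tau$ tells us whether $h_\xi(x)\le\tau$ for a fresh $\xi$. Doubling and bisection thus find an interval $[\tau_-,\tau_+]\subset[1,\infty)$ that contains $h_\xi(x)$ for *every* $\xi$, with $\tau_+\le(1+C\nu)\tau_-$. The growth bound gives $h_\xi(x)\le C(1+F'|w|/\epsilon)$, and $|w|\le|x|$ by (4) below. This proves the stated cost.

Now draw $\tau$ uniformly from the interval and evaluate once more. Return $\tau_+$ if $h_\xi(x)>\tau$, and $\tau_-$ otherwise. The mean of this value is exactly $\mathbb E_\xi h_\xi(x)$.

Finally, $h(X)/M$ is sub-Gaussian with an absolute constant, by the bound on $|g|$. So the normalizing average typically lies in $[M/2,2M]$. ■

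## T.2. PWS Convergence

**PWS Lemma 2 (position):** *Suppose all targets are live and $L\le D$ on live candidates. Then the minimum in (3) is attained, $\Phi\ge-2D$, and*
$$\mathbb E_\pi x=0,\qquad\mathbb E_\pi xx^\top=\rho^2I,\qquad\mathbb E\operatorname{Cov}_{p_G}(Az)=I,\qquad\Theta\preceq\rho^2I.\tag{4}$$
*If also $\Phi\le300D$, then all live candidates satisfy $|x|\le K^3j$ and $|A(z-\bar z)|\le CD$. Initially $\Phi\le D$.*

*Proof:* Over live candidates, let $a=\max|A(z-z')|$ and $b=\max|B(z-\bar z)|$. Let $z_1$ attain the second maximum. The logarithm in (3) is at least
$$\tfrac12\max_{z\text{ live}}\langle G,Az\rangle+\tfrac12\big(\langle G,Az_1\rangle+\tfrac12b^2\big)-D.$$
Its expectation is therefore at least $a/6+b^2/4-D$.

Since the targets are live, Hadamard's inequality gives $|\det A|\le(a/r)^j$ and $|\det B|\le(b/r)^j$. So the objective in (3) is at least
$$a/12+b^2/8-2D.$$
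On a sublevel set, $A$, $B$ and $B\bar z$ are thus bounded, and the determinants stay away from zero. Hence the minimum is attained.

Stationarity in $\bar z$ and $B$ gives the first two identities in (4). Stationarity in $A$ gives $\mathbb E[(\mathbb E_{p_G}Az)G^\top]=I$, which is the third identity after Gaussian integration by parts. The law of total covariance gives $\Theta\preceq\rho^2I$.

If $\Phi\le300D$, then $a,b^2\le CD$. So $|x|\le\rho b\le K^3j$. Since $\bar z=\mathbb E_\pi z$ lies in the convex hull of the live candidates, $|A(z-\bar z)|\le a$.

For the initial value, take $A=B=I$ and $\bar z=0$. There are at most $e^{Cj\mathcal L}$ candidates. ■

In Lemmas 3–6 we assume the conclusions of Lemmas 1 and 2.

**PWS Lemma 3 (progress):** *(a) If $|q|\le\frac12$, then*
$$\Phi(L+q)\le\Phi(L)-\mathbb E_\pi q+\mathbb E\operatorname{Var}_{p_G}q.$$

*(b) Let $g\ne0$ and $\kappa\le|g|_\Theta/(8K)$. Removing all candidates with $\langle g,x\rangle>\kappa$ lowers $\Phi$ by at least $c/K^2$.*

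*Proof:* In both parts we keep $A,B,\bar z$ fixed, which gives an upper bound on the new value of $\Phi$. Part (a) follows from $e^{-t}\le1-t+t^2$ for $|t|\le1$, applied to $t=q-\mathbb E_{p_G}q$.

For (b), scale so that $|g|_\Theta=1$. By (4), $\langle g,x\rangle=\langle e,A(z-\bar z)\rangle$ for a unit vector $e$. Let $\Gamma(G)$ and $\Gamma'(G)$ be the logarithm in (3) before and after the removal, each reduced by $\langle G,A\bar z\rangle$. Put $G_e=\langle G,e\rangle$ and
$$U=\partial_e\Gamma=\mathbb E_{p_G}\langle g,x\rangle.$$
By Lemma 2, $\mathbb EU=0$, $\mathbb E[UG_e]=1$ and $|U|\le CD$. Splitting at $|G_e|=K$ gives $\mathbb E|U|\ge1/(2K)$. Hence $\mathbb EU_+\ge1/(4K)$.

The difference $\varphi=\Gamma-\Gamma'$ is nonnegative. Since $\Gamma$ is convex and $\partial_e\Gamma'\le\kappa$,
$$\varphi(G+e/K)\ge(U(G)-\kappa)_+/K.$$
On $|G_e|\le K$, the shift by $e/K$ changes the Gaussian density by a bounded factor. Therefore
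$$\mathbb E\varphi\ge\frac cK\,\mathbb E\big[(U-\kappa)_+\mathbf 1_{|G_e|\le K}\big]\ge\frac c{K^2}.\quad■$$

The two steps are linked by one quantity. Define
$$u=\min_{0\le i\le i_*}(h_{s_i}+4i\beta),\qquad\mathcal W=\mathbb E|\nabla u(X)|_\Theta^2.$$
Thus $\mathcal W=\operatorname{tr}(\Theta W)$, where $W=\mathbb E\,\nabla u\nabla u^\top$ is the sensitivity matrix of $u$. By Lemma 1, $0\le h_s-h\le2s$. So $u$ is Lipschitz and $0\le u-h\le5K\beta$.

**PWS Lemma 4 (penalty step):** *Algorithm 2 has $\mathbb E\,q(x^*)\le0$ for every target. Up to a negligible term, the expected change of $\Phi$ is at most*
$$-\alpha/10+\alpha^2K^{15}j\,(1+\nu^2j+\mathcal W).$$

*Proof:* **The mean.** Let $\bar g=\mathbb E\nabla h(X)$ and
$$H=\mathbb E[\nabla h(X)X^\top]=\mathbb E[h(X)(XX^\top-I)].$$
Given $(I-\Pi_k)X$, the factor $\psi_k(x)$ has mean zero. So the subtracted term in $d_k$ does not affect the mean. Since $H$ is symmetric, $\sum_kx^\top Q_kHN_kx=x^\top Hx$. Before clipping, therefore,
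$$\mathbb E\hat T(x)=T(x):=\langle\bar g,x\rangle+\rho^{-2}x^\top Hx-\operatorname{tr}H.$$

For a fixed live $x$, typically $|d_k|\le CK$ and $|\psi_k(x)|\le CK^4j$. So clipping changes the mean negligibly. By (4), $\mathbb E_\pi T=0$. Hence the mean of $\mathbb E_\pi q$ is $\alpha/10$, up to a negligible term.

**The targets.** Let $b(X)=h(X)-\langle\nabla h(X),X\rangle$. It lies in $[0,2]$ and has mean $M-\operatorname{tr}H$. By convexity,
$$h(x^*)-b(X)-\langle\nabla h(X),x^*\rangle\ge0.$$
Multiply by $1+\rho^{-2}\langle X,x^*\rangle$, which is typically nonnegative because $|x^*|/\rho^2\le1/K$. Taking expectations gives
$$T(x^*)\le h(x^*)-M+3/K\le-1/9.$$
Thus $\mathbb E\,q(x^*)\le0$.

**The variance.** Given $G$, draw $x,x'$ independently from $p_G$. Put $\delta_k=(I-\Pi_{k-1})(x-x')$, with $\Pi_{-1}=0$. Then $\mathbb E|\delta_k|^2\le2jt_k$.

The function $\psi_k(x)$ depends on $x$ only through $(I-\Pi_{k-1})x$. The pair $x,x'$ is independent of $X$, and both norms are at most $\rho^2/K$. So, typically,
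$$|\psi_k(x)-\psi_k(x')|\le7K|\delta_k|.$$
Clipping is bounded and $1$-Lipschitz. By Cauchy–Schwarz, up to a negligible term,
$$\mathbb E\operatorname{Var}_{p_G}q\le C\alpha^2K^3j\sum_kt_k\,\mathbb Ed_k^2.$$

For $k<J$, replace $h$ by $u$ and apply the Poincaré inequality in the range of $\Pi_k$. Since $\Theta\succeq(t_k/2)\Pi_k$,
$$\mathbb Ed_k^2\le C\big(K^2\beta^2+\mathbb E|\Pi_k\nabla u|^2\big)\le C(K^2\beta^2+\mathcal W/t_k).$$
For $k=J$, we have $t_J\le1$ and $\mathbb Ed_J^2\le C$. Hence
$$\sum_kt_k\,\mathbb Ed_k^2\le K^{11}(1+\nu^2j+\mathcal W).$$
Lemma 3(a) finishes the proof. ■

**PWS Lemma 5 (smoothing radius):** *Let $(x,i,s)$ be the result of steps 1–2 of Algorithm 3, and put $g=\nabla h_s(x)$. If step 1 aborts, put $g=0$ and $i=0$. Then*
$$\mathbb E4^i\le CK,\qquad\mathcal W\le K\,\mathbb E|g|_\Theta^2+1.$$
*Typically, either step 1 aborts or the pair $(x,s)$ is such that a fresh $Y$ typically satisfies*
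$$|\hat h(x+sY)-h(x)-s\langle g,Y\rangle|\le4K\beta.\tag{5}$$

*Proof:* Draw the whole walk of step 2 in advance. Each of its points has law $N(0,a^2I)$ with $1\le a\le2$. So typically $h\le K$ on the walk, and $h\le2K$ at all evaluated points. By Lemma 1(c), evaluation errors are then at most $\beta/10$.

Put $S(Y)=h(x+KsY)+h(x-KsY)-2h(x)\ge0$. Call $(x,s)$ *flat* if $\Pr(S\le2\beta)\ge3/4$. A pair that is not flat typically fails the test. The pair $(x,s_{i_*})$ is always flat, since there $S\le\nu(h(Y)+h(-Y))$. So the walk typically ends at a flat pair.

At a flat pair, apply (B) to the symmetric convex set $\{S\le2\beta\}$. For a subgradient $g_0$ of $h$ at $x$, this shows that typically
$$0\le h(x+sY)-h(x)-s\langle g_0,Y\rangle\le2\beta.$$
Integrate this residual against $1$ and against $Y$. The result is
$$h_s(x)-h(x)\le3\beta,\qquad|\nabla h_s(x)-g_0|\le3\beta/s.\tag{6}$$
Inequality (5) follows.

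For $x\sim N(0,a^2I)$ and $s=s_i$, Lemma 1(b) gives
$$\mathbb ES\le2\big(\sqrt{a^2+K^2s^2}-a\big)M\le2\nu4^{-i}.$$
By Markov's inequality, the test at scale $s_i$ fails with probability at most $4^{-i}$. Ending at an index $i>0$ requires a failure at scale $s_{i-1}$. Hence $\mathbb E4^i\le CK$.

For almost every $x$, we have $\nabla u(x)=\nabla h_{s_i}(x)$ for an index $i$ that attains the minimum defining $u$. Step 1 draws that index with probability at least $1/K$. If it is positive, then $h_{s_{i-1}}(x)\ge h(x)+4\beta$. By (6), the pair $(x,s_{i-1})$ is then not flat, so step 1 typically does not abort.

Along the walk, $\nabla h_{s_i}(x)$ is a bounded martingale. Optional stopping and Jensen's inequality give the bound on $\mathcal W$. ■

**PWS Lemma 6 (cut step):** *Let $p$ be the probability that Algorithm 3 reaches step 6. Typically, if it does, it keeps every target and lowers $\Phi$ by at least $c/K^2$. Its expected cost is at most $K^C(1+jp)$ evaluations, and*
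$$\mathcal W\le K^{21}(1+\nu j^2p).$$

*Proof:* **Step 4.** Let $\chi$ be the sample average of $\langle Y,e\rangle^2$. Typically $\chi\in[\frac12,2]$, $|v|\le K^3j$ and $|\langle g,v\rangle|\le K|g|_\Theta$.

By Gaussian integration by parts, $Z-\chi\langle g,v\rangle$ is an average of mean-zero terms. By (5), each term is typically at most
$$5|v|K^2\beta/s=5|v|K^52^i\sqrt\nu$$
in absolute value. So (H) gives $|Z-\chi\langle g,v\rangle|\le\theta$. This has two consequences.

- Typically, step 4 is passed only if $|g|_\Theta\ge\theta/(2K)$.
- If $|g|_\Theta\ge12\theta$, step 4 is passed with probability at least $1/2$.

**Step 5.** The output of each round has conditional mean $g$. Put $b_0=5K\beta/s$, and let $\omega$ be the Euclidean error before the round. By (5) and (H), the new error in any fixed unit direction is typically at most
$$K^2(b_0+K\omega)/\sqrt{n'}.$$
The new Euclidean error is thus at most $(b_0+K\omega)/K^2$. Initially $\omega\le6$, so $\omega\le b_0/K$ before the last round. The final error in a fixed unit direction is then at most
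$$2K^2b_0/\sqrt{n'}\le\theta/(K^7j).$$
Apply this to the targets and to an eigenbasis of $\Theta$. We obtain
$$|\langle\hat g-g,x^*\rangle|\le\theta/K^4,\qquad|\hat g-g|_\Theta\le\theta/K^4.$$

**Step 6.** The vector $g$ is an average of slopes of tangent planes with nonnegative intercepts. Hence $\langle g,x^*\rangle\le h(x^*)\le2$. Since $\theta\ge K^9/10$, no target is removed. Also $|\hat g|_\Theta\ge\theta/(3K)$, so Lemma 3(b) applies with $\kappa=\theta/K^3$.

**Cost.** Step 3 is passed with probability $2^{-l}$. So the expected number of samples in step 4 is at most $K\,\mathbb E4^i\le CK^2$. Step 5 uses $K^9(j+n)$ samples when it is reached. This gives the stated cost.

**Probability of a cut.** We always have $|g|_\Theta\le6\rho\le12\theta_0$. If $|g|_\Theta^2\ge3K^{18}$, some admissible $l$ therefore satisfies $12\theta_l\le|g|_\Theta\le12\sqrt2\,\theta_l$. For that $l$,
$$2^{-l}\ge\frac{c\,|g|_\Theta^2}{K^{18}\nu j^2}.$$
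That $l$ is drawn with probability at least $1/K$. Up to a negligible term,
$$p\ge\frac{c\,(\mathbb E|g|_\Theta^2-3K^{18})}{K^{19}\nu j^2}.$$
Combining this with Lemma 5 gives the bound on $\mathcal W$. ■

*Proof of Theorem 1:* Stop the analysis when one of the following happens:

- an iteration is final;
- $\Phi>300D$;
- a target has $L>D-1$;
- a typical conclusion of Lemma 1 or Lemma 6 fails.

In the last case, regard $\Phi$ as unchanged by that iteration. This affects the estimates below negligibly.

By Lemmas 4 and 6, the second-order term of a penalty step is at most
$$\alpha^2K^{37}(j+\nu^2j^2+\nu j^3p)\le\alpha/K^3+p/K^{43}.$$
The part proportional to $p$ is paid for by the cut step, whose expected gain is $cp/K^2$. Removing candidates with $L>D$ only lowers $\Phi$. So in each iteration before stopping, the conditional expected change of $\Phi$ is at most
$$-\alpha/40-cp/K^2.$$

By Lemma 2, the stopped process $\Phi+2D$ is thus a nonnegative supermartingale that starts at or below $3D$. This gives three bounds:

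- the probability that $\Phi$ exceeds $300D$ is at most $1/100$;
- the expected number of iterations before stopping is at most $120D/\alpha$;
- the expected number of cuts is at most $CK^2D$.

By Lemmas 1 and 6, the expected number of evaluations is at most $K^C(D/\alpha+jD)$. By Markov's inequality, each of the two limits in Algorithm 1 is reached before stopping with probability at most $1/100$.

The penalty of a target is a supermartingale, by Lemmas 4 and 6, and its increments are bounded by $2\alpha K^7j$. By Azuma's inequality, it exceeds $D-1$ within $12000D/\alpha$ iterations with probability at most $\exp(-c/(\alpha jK^{13}))$. This is negligible.

Including the embedding, a final iteration therefore occurs with probability above $2/3$. The budget is
$$K^Cj/\alpha=\tilde O(j^2+\sqrt\nu\,j^{5/2}+\nu^2j^3).\quad■$$

## T.3. Lower Bounds

The hard functions are a quadratic version of the hidden tube of Rajaraman and Han [10]. The posterior Fisher matrix, and its use for anti-concentration, are also theirs. We combine it with Hardy's inequality and a log-determinant to obtain a scale-free estimate.

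By scaling, take $R=2$ and $F=12$. Let $n=\lfloor j/2\rfloor$ and $\gamma=16\epsilon$. For $a,b\in\mathbb R^n$, put
$$f(a,b)=|b-Va|^2+\gamma|a-w|^2,$$
and let $f$ ignore the other coordinates. Here $w$ is uniform on the unit sphere, and $V$ is independent of $w$ with i.i.d. $N(0,\frac1{16n})$ entries.

With probability at least $0.99$ we have $\|V\|\le1$, and then (i.)–(iii.) hold with $f^*=0$. An output satisfying (1) must have $|a-w|\le1/4$.

For the noise, let $1+\xi=e^{\sigma\omega}/\mathbb Ee^{\sigma\omega}$. Here $\omega$ has a fixed density on $[-\frac14,\frac14]$ whose square root is $C^1$ on $\mathbb R$. Then $\mathbb E\xi=0$ and $|\xi|\le\sigma$. Write $\phi^2$ for the density of $\log(1+\xi)$. Its Fisher information is
$$\mathcal I=4\int\phi'^2=C/\sigma^2\ge1.$$

For the queries $(a_t,b_t)$, define
$$B_t=\sum_{s\le t}\frac{a_sa_s^\top}{|b_s-Va_s|^2},$$
omitting terms with $a_s=0$.

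**Lower Bound Lemma 7:** *Every algorithm satisfies*
$$\mathbb E\log\det\Big(I+\frac{B_T}{4n^2}\Big)\le n\log2+\frac{8\mathcal IT}{(n-2)^2}.$$

*Proof:* Fix the algorithm's seed, and let $y_t$ be the logarithm of the $t$-th observation. For different $w$, the sets of histories leading to $a_t=w$ are disjoint. Only countably many of them have positive Lebesgue measure. So we may fix $w$ and assume that $a_t\ne w$ for all $t$.

The posterior density of $V$ is proportional to $\Psi_t^2$, where
$$\Psi_t(V)=\sqrt{\text{prior}(V)}\ \prod_{s\le t}\phi\big(y_s-\log f(a_s,b_s)\big).$$
Regard $\nabla\Psi_t$ as an $n\times n$ matrix, and put
$$J_t=4\int(\nabla\Psi_t)^\top\nabla\Psi_t\Big/\int\Psi_t^2.$$
Then $J_0=16n^2I$.

Let $\mathbb E_t$ denote conditional expectation given the first $t$ observations. For the next query $(a,b)$ with $a\ne0$, put $c_t=\mathbb E_t|b-Va|^{-2}$. A query with $a=0$ reveals nothing about $V$. Integrate over $y_{t+1}$, using $\int\phi^2=1$ and $\int\phi\phi'=0$. This gives
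$$\mathbb E_tJ_{t+1}\preceq J_t+\mathcal I\,\mathbb E_t\big[(\nabla_V\log f)^\top\nabla_V\log f\big]\preceq J_t+4\mathcal Ic_t\,aa^\top.$$
So the matrix $\Sigma_t=J_0+J_t+4\mathcal I\,\mathbb E_tB_t$ satisfies
$$\mathbb E_t\Sigma_{t+1}\preceq\Sigma_t+8\mathcal Ic_t\,aa^\top.$$

Hardy's inequality states that, for $n\ge3$ and $\Psi\in H^1(\mathbb R^n)$,
$$\int\frac{\Psi(\zeta)^2}{|\zeta-b|^2}\,d\zeta\le\frac4{(n-2)^2}\int|\nabla\Psi|^2.$$
Take $e=\Sigma_t^{-1}a/(a^\top\Sigma_t^{-1}a)$, and write $V=V_0+\zeta e^\top$ with $V_0a=0$. Then $Va=\zeta$. Applying Hardy's inequality in $\zeta$ gives
$$c_t\le\frac{e^\top J_te}{(n-2)^2}\le\frac1{(n-2)^2\,a^\top\Sigma_t^{-1}a}.$$

By concavity, the expectation of $\log\det\Sigma_t$ grows by at most $8\mathcal I/(n-2)^2$ per query. Finally, $\Sigma_0=2J_0$ and $\Sigma_T\succeq J_0+4\,\mathbb E_TB_T$. One more use of Jensen's inequality proves the lemma. ■

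*Proof of Theorem 2(a):* Suppose that $T\le cn^3\log(1/\gamma)/\mathcal I$ for a small constant $c$.

Maintain a subspace $\mathcal S$, initially zero. A subscript $\perp$ denotes the component orthogonal to $\mathcal S$. Call a query *new* if
$$|a_\perp|^2>\gamma^{-1/2}|b-Va|^2,$$
and in that case add $a$ to $\mathcal S$.

If $k$ queries are new, their Gram determinant gives
$$\det\Big(I+\frac{B_T}{4n^2}\Big)\ge\Big(\frac{\gamma^{-1/2}}{4n^2}\Big)^k\ge\gamma^{-k/4}.$$
By Lemma 7, $\mathbb Ek\le n/200$. So $k<n/2$ with probability at least $0.99$.

Now consider a second experiment. After updating $\mathcal S$, it answers each query using
$$\tilde f=|b-Va|^2+\gamma\big(|P_{\mathcal S}(a-w)|^2+|a_\perp|^2+|w_\perp|^2\big)$$
in place of $f$. For a new query, $\tilde f=f$. For any other query,
$$|f-\tilde f|\le2\gamma|a_\perp||w_\perp|\le2\gamma^{3/4}|b-Va||w_\perp|\le\gamma^{1/4}\tilde f.$$

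Since $\int(\phi(y)-\phi(y-\delta))^2dy\le\mathcal I\delta^2/4$, each answer contributes at most $C\mathcal I\sqrt\gamma$ to the squared Hellinger distance. So the two joint laws of $V$, $w$ and the transcript differ in total variation by at most
$$C(T\mathcal I\sqrt\gamma)^{1/2}\le0.01.$$

Given $V$, the second experiment depends on $w$ only through its coordinates along adaptively chosen orthonormal directions that span $\mathcal S$. By rotation invariance, these have the law of fixed coordinates of $w$. For large $n$, it follows that $k<n/2$ and $|w_\perp|>1/4$ with probability at least $0.97$.

Given $V$, the transcript and $P_{\mathcal S}w$, the vector $w_\perp$ is symmetric. So the output has $|a-w|\ge|w_\perp|$ with conditional probability at least $1/2$.

The true success probability is therefore at most $0.53$. The hypothesis requires at least $0.99\cdot\frac23$, which is a contradiction. ■

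*Proof of Theorem 2(b):* We use the following result of [6]. Any randomized algorithm that minimizes every convex $2$-Lipschitz function $f_0$ on the unit ball of $\mathbb R^j$ to accuracy $c/\sqrt j$ needs $\tilde\Omega(j^2)$ exact values.

Extend $f_0$ to $\mathbb R^j$ by
$$f(z)=t\,\big(f_0(z/t)-f_0(0)+4\big),\qquad t=\max\{1,|z|\}.$$
The right side is jointly convex in $(z,t)$ and nondecreasing in $t$. So $f$ is convex and $C$-Lipschitz, and $f(z/t)\le f(z)$. Thus $f$ satisfies (i.)–(iii.) with constant $R$ and $F$. After one query at the origin, each noisy value of $f$ can be simulated from one exact value of $f_0$. This settles the additive model.

In the multiplicative model, run the algorithm on $(f-\tau)_+$. If $\tau\ge f^*$, this function has minimum zero. The algorithm then finds a point with $f\le\tau+\epsilon$ with probability at least $2/3$, and one exact value verifies this. Bisection over $\tau$, with repetitions, minimizes $f_0$ to accuracy $c/\sqrt j$ in $O(\log^2j)$ runs. Hence $T=\tilde\Omega(j^2)$. ■
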